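# Optimality conditions with subgradients normal to the solution set for robust weak sharp efficient solutions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study local robust weak sharp efficient solutions of an uncertain multiobjective problem in $\mathbb R^n$ with compact uncertainty sets. The data are uniformly Lipschitz in the decision and upper semicontinuous in the parameter. We strengthen the multiplier rule of Kerdkaew, Wangkeeree and Wangkeeree by showing that each individual subgradient in it can be chosen to be a limiting normal to the solution set. This needs either an error bound for the constraints or a qualification, at one point, that involves only such normal subgradients. Under a closedness assumption on the subdifferentials, we also determine the strongest necessary condition expressible through the first-order data of their rule. Under a qualification, it is equivalent to a rule with normal subgradients whenever the solution set and the geometric constraint set are super-regular. Finally, for convex objectives and a convex feasible set with interior points, described by nondegenerate but possibly nonconvex constraints, a variant of our rule is necessary and sufficient.

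**Mathematics Subject Classification** 90C29 · 90C46 · 90C17 · 49J52

## 1 Introduction

The coefficients of an optimization model usually come from measurements or forecasts, and a decision must be taken before their true values are known. Robust optimization responds by judging each decision in its worst scenario [1].

Chuong [2] derived multiplier rules for robust multiobjective problems with Lipschitz data. Later work on robust problems treats Asplund spaces [3], convexificators [4], and differences of tangentially convex functions [5]. General subdifferential estimates for worst-case functions are due to Mordukhovich and Nghia [6] and Pérez-Aros [7].

A second line of research concerns weak sharp minima, which are characterized for convex problems by a normal cone inclusion [8, 9]. Mordukhovich, Nam and Yen [10] showed that a Fréchet version of this inclusion remains necessary without convexity. Zheng and Ng [11] obtained characterizations for subsmooth semi-infinite problems, and Zhu [12] gave a multiplier rule for Lipschitz multiobjective problems.

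The closest work to ours is that of Kerdkaew, Wangkeeree and Wangkeeree [13]. Their Theorem 3.4 writes every short Fréchet normal to the solution set $S$ as a combination of subgradients of worst-case scenario functions. There, as in [12], only the *sum* is normal to $S$. The summands may have large tangential parts that cancel, so the rule can hold although the objectives grow only quadratically (Example 3.8).

We show that such cancellation is never needed. Our standing hypothesis is the uniform Lipschitz condition (C1) below.

- Under an error bound or a weakened qualification at one point, every subgradient in the rule can be chosen normal to $S$ (Theorem 3.6). The closedness condition (C2) of [13] is not required.
- Under (C2), and without any qualification, we identify the strongest necessary condition that uses the same first-order data as [13]. Under a qualification and super-regularity of the sets involved, it is a rule with normal subgradients (Theorem 4.2).
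- For convex objectives and a convex feasible set with interior points, we characterize weak sharp efficiency without convexity or regularity of the nondegenerate constraint functions (Theorem 4.4).

Normality of the individual subgradients is automatic for Clarke regular functions, and it holds along the strata of a stratifiable function [14]. We know of no such result for general Lipschitz data at every point of an arbitrary solution set. Convex feasible sets with nonconvex constraints were studied by Lasserre [15] for smooth constraints and by Dutta and Lalitha [16] for regular ones.

Our proofs borrow several classical ideas. Replacing the data by sublinear majorants follows Pshenichnyi [17]. For a convex set, Lemma 3.3 is close to the mean value inequality of Clarke and Ledyaev [18], and its proof adapts the sup-convolution device of viscosity theory [19]. Theorem 4.2 uses extensions of McShane type [20].

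Section 2 collects notation and known facts. Section 3 contains the necessary conditions and Section 4 the converse results. Section 5 concludes.

## 2 Preliminary

We write $\mathbf B$ for the closed unit ball, and $B(x,r)$, $\overline B(x,r)$ for open and closed balls. The convex hull of $Z$ is $\operatorname{co}Z$, and $\operatorname{cone}Z$ is the convex cone generated by $Z\cup\{0\}$. For nonempty bounded $Z$, put
$$\sigma_Z(h):=\sup_{\xi\in Z}\langle\xi,h\rangle,\qquad \sigma_Z^\varepsilon(h):=\sigma_Z(h)+\varepsilon\|h\|.$$

The Fréchet and limiting normal cones are denoted by $\widehat N$ and $N$, and the corresponding subdifferentials by $\widehat\partial$ and $\partial$; see [21]. The Fréchet upper subdifferential is $\widehat\partial^+h:=-\widehat\partial(-h)$. A vector $\xi$ is an *$\varepsilon$-normal* to $X$ at $x\in X$ if $\langle\xi,z-x\rangle\le\varepsilon\|z-x\|+o(\|z-x\|)$ for $z\in X$.

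**Lemma 2.1** ([21, 22]) *Let $X$ be closed around $x\in X$, and let $h$ be $L$-Lipschitz on an open ball.*

1. *$N(X,x)$ consists of the limits of $\varepsilon_k$-normals at points $x_k\to x$ of $X$, where $\varepsilon_k\to0$. The map $N(X,\cdot)$ has closed graph near $x$, and $\widehat\partial d(\cdot,X)(x)=\mathbf B\cap\widehat N(X,x)$.*
2. *On the ball, $\partial h$ has closed graph and $\widehat\partial^+h(y)\subseteq\operatorname{co}\partial h(y)\subseteq L\mathbf B$.*
3. *The function $h$ is differentiable almost everywhere on the ball. If all its gradients lie in a bounded set $Z$, then $h(y)-h(z)\le\sigma_Z(y-z)$ on the ball.*
4. *If $Z$ is nonempty and compact and $\sigma_Z(y-x)\ge-o(\|y-x\|)$ for $y\in X$, then $0\in\operatorname{co}Z+N(X,x)$.*

Item 4 is the Fermat rule combined with the limiting sum rule.

A locally closed set $X$ is *super-regular* at $a\in X$ [23] if, for each $\varepsilon>0$,
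$$\langle\xi,z-x\rangle\le\varepsilon\|\xi\|\,\|z-x\|\quad\text{for all }x,z\in X\text{ near }a\text{ and all }\xi\in N(X,x).$$
Closed convex sets, $C^1$ manifolds, amenable sets and prox-regular sets have this property; see [24].

Let $\Omega\subseteq\mathbb R^n$ be closed, $I=\{1,\dots,m\}$ and $J=\{1,\dots,p\}$. Let $\mathcal U_i,\mathcal V_j$ be nonempty compact metric spaces. Given real functions $f_i(x,u)$ and $g_j(x,v)$, set
$$F_i(x):=\sup_{u\in\mathcal U_i}f_i(x,u),\qquad G_j(x):=\sup_{v\in\mathcal V_j}g_j(x,v).$$
The robust counterpart of the uncertain problem is
$$\min\{(F_1(x),\dots,F_m(x)):x\in K\},\qquad K:=\{x\in\Omega:G_j(x)\le0,\ j\in J\}.\tag{RMP}$$
The sets of maximizing scenarios are $\mathcal U_i(x)$ and $\mathcal V_j(x)$, and $J(x):=\{j:G_j(x)=0\}$. Fix $x_0\in K$ and put
$$\varphi(x):=\max_{i\in I}\,(F_i(x)-F_i(x_0)),\qquad S:=\{x\in K:F_i(x)=F_i(x_0),\ i\in I\}.$$

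**Definition 2.2** ([13]) The point $x_0$ is a *local robust weak sharp efficient solution with constant $\eta>0$* if $\varphi(x)\ge\eta\,d(x,S)$ for all $x\in K$ near $x_0$.

## 3 Necessary optimality conditions for robust weak sharp efficient solutions

Condition (C1) is assumed from now on, and (C2) only where stated.

**(C1)** There are an open ball $O$ centered at $x_0$ and $L>0$ such that all $f_i(\cdot,u)$ and $g_j(\cdot,v)$ are $L$-Lipschitz on $O$. For $x\in O$, the functions $f_i(x,\cdot)$ and $g_j(x,\cdot)$ are upper semicontinuous.

**(C2)** The map $(y,w)\mapsto\partial f_i(\cdot,w)(y)$ is closed at each $(x,u)$ with $x\in O$ and $u\in\mathcal U_i(x)$, and likewise for $g_j$.

By (C1), $F_i$ and $G_j$ are $L$-Lipschitz on $O$, and $S\cap O$ and $K\cap O$ are closed in $O$. The maps $\mathcal U_i(\cdot)$ and $\mathcal V_j(\cdot)$ have nonempty values and closed graphs on $O$. Put
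$$D_i(x):=\operatorname{co}\bigcup_{u\in\mathcal U_i(x)}\partial f_i(\cdot,u)(x),\qquad E_j(x):=\operatorname{co}\bigcup_{v\in\mathcal V_j(x)}\partial g_j(\cdot,v)(x).$$

**Remark 3.1** We read [13, Theorem 3.4] as follows. Assume (C1), (C2) and
$$0\notin\operatorname{co}\bigcup_{j\in J(x)}E_j(x)+N(\Omega,x)\tag{CQ}$$
at all $x\in K$ near a local robust weak sharp efficient solution $x_0$. Then, for all $x\in S$ near $x_0$,
$$\eta\mathbf B\cap\widehat N(S,x)\subseteq\operatorname{co}\bigcup_{i\in I}D_i(x)+\operatorname{cone}\bigcup_{j\in J(x)}E_j(x)+N(\Omega,x).\tag{3.1}$$
This adjusts the printed statement in four places. The following examples, all with $x_0=0$, show why.

- The weights of the objectives must depend on the normal: take $f_1(x)=x$ and $f_2(x)=-x$.
- Several scenarios of one constraint must be allowed: take $f=0$ and $g(x,v)=x_v$, $v\in\{1,2\}$.
- The qualification must involve $\Omega$: take $f=0$, $g(x)=x_2$ and $\Omega=\{x_2\ge x_1^2\}$.
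- The dependence of $g_j$ on $v$ cannot be arbitrary: take $f=0$, $g(x,0)=x$, and $g(x,v)=-x-v$ for $0<v\le1$.

For $x\in O$, let $D_i^+(x)$ be the set of limits of sequences
$$\xi_k\in\widehat\partial^+f_i(\cdot,u_k)(y_k),\qquad y_k\to x,\quad u_k\in\mathcal U_i(y_k).$$
Define $E_j^+(x)$ from $g_j$ in the same way. These maps have closed graphs on $O$ and take values in $L\mathbf B$. The next two lemmas hold equally for $g_j,G_j,E_j,E_j^+$.

**Lemma 3.2** *Assume (C2) and let $x\in O$. Each $\xi\in D_i^+(x)$ lies in $\operatorname{co}\partial f_i(\cdot,u)(x)$ for a single $u\in\mathcal U_i(x)$, so $D_i^+(x)\subseteq D_i(x)$. The map $D_i$ has closed graph on $O$. For each $\varepsilon>0$,*
$$F_i(y)-F_i(z)\le\sigma^\varepsilon_{D_i(x)}(y-z)\quad\text{for all }y,z\text{ near }x.\tag{3.2}$$

*Proof* Take $\xi_k\to\xi$, $y_k$ and $u_k$ as above. We may assume $u_k\to u\in\mathcal U_i(x)$. By Lemma 2.1(2) and Carathéodory's theorem, $\xi_k$ is a convex combination of $n+1$ elements of $\partial f_i(\cdot,u_k)(y_k)$. Passing to convergent subsequences and using (C2) gives the first claim. The same compactness argument shows that $D_i$ has closed graph.

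If $F_i$ is differentiable at $y$ and $u\in\mathcal U_i(y)$, then $f_i(\cdot,u)$ touches $F_i$ from below at $y$. Hence $\nabla F_i(y)\in\widehat\partial^+f_i(\cdot,u)(y)$. All gradients of $F_i$ near $x$ therefore lie in $D_i(x)+\varepsilon\mathbf B$, and Lemma 2.1(3) gives (3.2). □

The following lemma is the key step. Where a function is maximal on a set, its upper subgradients normal to that set already bound it from above in *all* directions.

**Lemma 3.3** *Let $x\in O$, and let $C\ni x$ be closed around $x$. Suppose that $F_i(z)\le F_i(x)+o(\|z-x\|)$ for $z\in C$. Then $P:=D_i^+(x)\cap N(C,x)$ is nonempty and compact, and*
$$F_i(y)\le F_i(x)+\sigma_P(y-x)+o(\|y-x\|)\qquad\text{as }y\to x\text{ in }\mathbb R^n.$$

*Proof* Drop the index $i$, and assume $x=0$ and $F(0)=0$. Given $\varepsilon\in(0,L)$, choose $r\in(0,\varepsilon)$ such that $2r\mathbf B\subset O$, the set $C\cap r\mathbf B$ is compact, and $F(z)\le\varepsilon\|z\|$ on this set. For $\|h\|<\varepsilon r/(2L)$, define
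$$H(h):=\max_{z\in C\cap r\mathbf B}\{F(z+h)-2\varepsilon\|z\|\}.$$
Then $H$ is $L$-Lipschitz, $H(0)=0$ and $H\ge F$. Let $P_\varepsilon\subseteq L\mathbf B$ be the nonempty set of its gradients. By Lemma 2.1(3),
$$F(h)\le H(h)\le\sigma_{P_\varepsilon}(h)\qquad\text{for }\|h\|<\varepsilon r/(2L).\tag{3.3}$$

Let $\xi=\nabla H(h)$, and let $z$ attain the maximum defining $H(h)$. From
$$-L\|h\|\le H(h)\le L\|h\|-\varepsilon\|z\|$$
we get $\|z\|<r$. Put $y:=z+h$, so that $\|y\|<2\varepsilon$, and take $u\in\mathcal U(y)$.

First vary $y$. For $y'$ near $y$,
$$f(y',u)-2\varepsilon\|z\|\le H(y'-z),$$
with equality at $y'=y$. Thus $\xi\in\widehat\partial^+f(\cdot,u)(y)$.

Next vary $z$. For $z'\in C$ near $z$,
$$H(h+z-z')\ge F(y)-2\varepsilon\|z'\|\ge H(h)-2\varepsilon\|z'-z\|.$$
Expanding $H$ at $h$ shows that $\xi$ is a $2\varepsilon$-normal to $C$ at $z$.

By Lemma 2.1(1), every cluster point of a sequence $\xi_k\in P_{\varepsilon_k}$ with $\varepsilon_k\to0$ lies in $P$. So the compact set $P$ is nonempty, and for each $\gamma>0$ we have $P_\varepsilon\subseteq P+\gamma\mathbf B$ when $\varepsilon$ is small. By (3.3), $F(h)\le\sigma_P(h)+\gamma\|h\|$ near $0$. □

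Call a set $C\ni x$ *tangent to $X$ at $x$* if it is closed around $x$ and $d(z,X)=o(\|z-x\|)$ for $z\in C$.

**Lemma 3.4** *Let $x\in S\cap O$, and suppose that $\varphi\ge\eta\,d(\cdot,S)$ on $K$ near $x$. Let $C$ and $C'$ be tangent at $x$ to $S$ and $K$, respectively, and put*
$$P:=\bigcup_{i\in I}\big(D_i^+(x)\cap N(C,x)\big),\qquad Q:=\bigcup_{j\in J(x)}\big(E_j^+(x)\cap N(C',x)\big).$$
*Suppose that one of the following holds for some $c>0$:*

*(a) $\|\zeta+w\|\ge c$ for all $\zeta\in\operatorname{co}Q$ and $w\in N(\Omega,x)$;*

*(b) $c\,d(y,K)\le\max\{0,G_1(y),\dots,G_p(y)\}$ for all $y\in\Omega$ near $x$.*

*Then, with $\kappa:=(L+\eta)/c$,*
$$\eta\mathbf B\cap\widehat N(S,x)\subseteq\operatorname{co}P+\kappa\operatorname{co}(Q\cup\{0\})+N(\Omega,x).\tag{3.4}$$

*Proof* Below, $o$ stands for $o(\|y-x\|)$. By tangency and the Lipschitz property, Lemma 3.3 applies to each $F_i$ with $C$, and to each $G_j$, $j\in J(x)$, with $C'$. Hence
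$$\varphi(y)\le\sigma_P(y-x)+o,\qquad G_j(y)\le\sigma_Q(y-x)+o\quad(j\in J(x)).\tag{3.5}$$
The remaining $G_j$ are negative near $x$.

Let $x^*\in\eta\mathbf B\cap\widehat N(S,x)$. Lemma 2.1(1) gives $\langle x^*,y-x\rangle\le\eta\,d(y,S)+o$. Therefore the $(L+\eta)$-Lipschitz function $\ell(y):=\sigma_{P-x^*}(y-x)$ satisfies
$$\ell(y)\ge-o\qquad\text{for }y\in K.\tag{3.6}$$

Suppose that (b) holds. For $y\in\Omega$ near $x$, a nearest point $y'\in K$ satisfies $\|y'-x\|\le2\|y-x\|$. By (3.5) and (3.6),
$$\ell(y)\ge\ell(y')-(L+\eta)\,d(y,K)\ge-\kappa\,\sigma_{Q\cup\{0\}}(y-x)-o.$$
Lemma 2.1(4), applied to $Z=P-x^*+\kappa(Q\cup\{0\})$, gives (3.4).

Suppose that (a) holds. If $J(x)=\emptyset$, then (b) holds too. Otherwise $Q\ne\emptyset$. Given $\varepsilon>0$, (3.5) shows that every $y\in\Omega$ near $x$ with $\sigma_Q(y-x)<-\varepsilon\|y-x\|$ belongs to $K$. Together with (3.6), this yields
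$$\max\{\ell(y),\sigma_Q(y-x)\}\ge-o\qquad\text{for }y\in\Omega.$$
Lemma 2.1(4), applied to $Z=(P-x^*)\cup Q$, gives
$$0=\theta(\xi-x^*)+(1-\theta)\zeta+w$$
with $\theta\in[0,1]$, $\xi\in\operatorname{co}P$, $\zeta\in\operatorname{co}Q$ and $w\in N(\Omega,x)$. By (a), $(1-\theta)c\le\theta(L+\eta)$. So $\theta>0$ and $(1-\theta)/\theta\le\kappa$. Dividing by $\theta$ proves (3.4). □

**Definition 3.5** Let $A=S$ or $A=K$. The *normal constraint qualification* relative to $A$ is
$$0\notin\operatorname{co}\bigcup_{j\in J(x_0)}\big(E_j^+(x_0)\cap N(A,x_0)\big)+N(\Omega,x_0).\tag{NCQ}$$
We say that (EB) holds if condition (b) of Lemma 3.4 holds at $x_0$ for some $c>0$.

Under (C2), Lemma 3.2 shows that (CQ) at the single point $x_0$ implies (NCQ) for both choices of $A$.

**Theorem 3.6** *Assume (C1), let $A=S$ or $A=K$, and suppose that (NCQ) or (EB) holds. Let $x_0$ be a local robust weak sharp efficient solution with constant $\eta$. Then there are $r,\kappa>0$ with the following property. For every $x\in S\cap B(x_0,r)$ and $x^*\in\eta\mathbf B\cap N(S,x)$, there exist $\lambda_i,\mu_j\ge0$ with $\sum\lambda_i=1$ and $\sum\mu_j\le\kappa$ such that*
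$$x^*\in\sum_{i\in I}\lambda_i\operatorname{co}\big(D_i^+(x)\cap N(S,x)\big)+\sum_{j\in J(x)}\mu_j\operatorname{co}\big(E_j^+(x)\cap N(A,x)\big)+N(\Omega,x).\tag{3.7}$$

*Proof* For $x\in S\cap O$, let $P(x)$ and $Q(x)$ be the sets of Lemma 3.4 with $C=S$ and $C'=A$. All the intersections in (3.7) are nonempty by Lemma 3.3. So the assertion is equivalent to
$$x^*\in\operatorname{co}P(x)+\kappa\operatorname{co}(Q(x)\cup\{0\})+N(\Omega,x).\tag{3.8}$$
The maps $P$ and $Q$ are bounded and have closed graphs on $S\cap O$. By Carathéodory's theorem, so do their convex hulls. Hence the right-hand side of (3.8) has closed graph.

Under (NCQ), condition (a) of Lemma 3.4 holds with one constant $c$ at all $x\in S$ near $x_0$. Otherwise there would be $x_k\to x_0$ in $S$, $\zeta_k\in\operatorname{co}Q(x_k)$ and $w_k\in N(\Omega,x_k)$ with $\zeta_k+w_k\to0$, and a cluster point would violate (NCQ). Under (EB), condition (b) holds with one constant at all such $x$. In either case, Lemma 3.4 gives $r$ and $\kappa$ such that (3.8) holds for $x\in S\cap B(x_0,r)$ and $x^*\in\eta\mathbf B\cap\widehat N(S,x)$.

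Now let $x^*\in\eta\mathbf B\cap N(S,x)$. Take $x_k\to x$ in $S$ and $x_k^*\in\widehat N(S,x_k)$ with $x_k^*\to x^*$. After multiplying by factors tending to $1$, we have $\|x_k^*\|\le\eta$. Then (3.8) holds for $(x_k,x_k^*)$ for large $k$, and hence for $(x,x^*)$. □

**Remark 3.7** (i) Under (C2), the right-hand side of (3.7) is contained in that of (3.1). So Theorem 3.6 implies the result in Remark 3.1. The use of limiting normals on the left and of (EB) is standard. The new feature is the intersection with the normal cones, in both the conclusion and the qualification. For $A=S$, this intersection removes nothing if the scenario functions are Clarke regular and (C2) holds, or if $x$ is isolated in $S$.

(ii) The cone $N(S,x)$ on the right cannot be replaced by $\widehat N(S,x)$. Take $f(x,u)=\min\{u_1x_1,u_2x_2\}$ with $u\in\{-1,1\}^2$, and $x_0=0$. Then $S$ is the union of the axes and $F=d(\cdot,S)$. Here $\widehat N(S,0)=\{0\}$, but no set $\operatorname{co}\partial f(\cdot,u)(0)$ contains $0$.

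(iii) Upper subgradients cannot be replaced by limiting subgradients. For $f(x,u)=-|x-u|$ with $u\in[-1,1]$, and $x_0=0$, we have $N(S,0)=\{0\}$ and $\partial f(\cdot,0)(0)=\{-1,1\}$.

The next example shows that (3.7) is strictly stronger than the rules of [12, 13], even without uncertainty or constraints.

**Example 3.8** Let $\beta:\mathbb R\to[0,1]$ be a $C^1$ function with support in $(1,2)$ and maximum $1$. On $\Omega=\mathbb R^2$, take $x_0=0$ and the two objectives
$$f_\pm(x)=x_2^2+\sum_{k\ge1}8^{-k}\beta(2^kx_2)\sin\big(8^k(x_1\pm x_2)\big).$$
The summands have disjoint supports, and $\frac12x_2^2\le f_\pm\le\frac32x_2^2$. So $S=\mathbb R\times\{0\}$, and $x_0$ is not weak sharp.

The gradients vanish on $S$. Off $S$, they have the form $\theta(1,\pm1)+O(|x_2|)$ with $|\theta|\le1$, and every such $\theta$ occurs arbitrarily close to each point of $S$. Hence
$$\partial f_\pm(x)=D_\pm^+(x)=\{\theta(1,\pm1):|\theta|\le1\}\qquad(x\in S).$$
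Since $\frac12\theta(1,1)-\frac12\theta(1,-1)=(0,\theta)$, inclusion (3.1) holds with $\eta=1$ at every point of $S$. However, $D_\pm^+(x)\cap N(S,x)=\{0\}$. So (3.7) fails for every $\eta>0$ and correctly rejects $x_0$.

The qualification is also strictly weaker.

**Example 3.9** Let $\Omega=\mathbb R^2$, $x_0=0$, $f(x)=-x_2$ and $g(x)=\min\{x_2,\ |x_1|+x_2^2\}$. Then $K=\{x_2\le0\}$, $S=\mathbb R\times\{0\}$, and $x_0$ is weak sharp with $\eta=1$.

For $0<t<1$ we have $g(0,t)=t^2$ and $(0,2t)\in\widehat\partial g(0,t)$. So (EB) fails, and (CQ) fails because $0\in\partial g(0)$. On the other hand, $g$ has no upper subgradients at the points $(0,t)$, and $\widehat\partial^+g(0)=\{(0,1)\}$. At the other points near $0$, it is locally smooth or a minimum of two smooth functions. This gives
$$E^+(0)=\{\zeta:|\zeta_1|+\zeta_2=1,\ \zeta_2\ge0\}.$$
This set meets the vertical axis only at $(0,1)$. Thus (NCQ) holds for both choices of $A$.

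With $A=S$, the rule turns into an exact formula.

**Corollary 3.10** *In Theorem 3.6, let $A=S$ and $x\in S\cap B(x_0,r)$, and suppose that $N(\Omega,x)=\widehat N(\Omega,x)$. Then, with $P(x)$ and $Q(x)$ as in (3.8),*
$$\operatorname{co}N(S,x)=\operatorname{cone}\big(P(x)\cup Q(x)\big)+N(\Omega,x).$$

*Proof* The inclusion $\subseteq$ follows from (3.8). Conversely, $P(x)$, $Q(x)$ and $\widehat N(\Omega,x)$ all lie in $N(S,x)$. □

**Corollary 3.11** *Assume (C1), (C2), and either (CQ) at $x_0$ or (EB). Let $x_0$ be a local robust weak sharp efficient solution with constant $\eta$, and let $x\in S$ be close enough to $x_0$. Let $T$ be a closed convex cone with $d(x+th,S)=o(t)$ as $t\downarrow0$ for every $h\in T$. Then each $x^*\in\eta\mathbf B\cap\widehat N(S,x)$ is a finite sum*
$$x^*=\sum_k\lambda_k\xi_k+\sum_l\mu_l\zeta_l+w,\qquad\lambda_k,\mu_l\ge0,\quad\sum_k\lambda_k=1,\quad w\in N(\Omega,x).$$
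*Each $\xi_k$, respectively $\zeta_l$, lies in the polar cone $T^\circ$ and is a Clarke subgradient at $x$ of one worst-case scenario function of an objective, respectively of an active constraint. If $T$ contains a subspace $M$ of dimension $d$, then $n-d+1$ subgradients in total suffice.*

*Proof* The distance function is Lipschitz and $T\cap\mathbf B$ is compact, so $x+T$ is tangent to both $S$ and $K$ at $x$. Under (CQ) at $x_0$, the compactness argument in Theorem 3.6 gives condition (a) of Lemma 3.4 near $x_0$ for every choice of $C'$. Apply Lemma 3.4 with $C=C'=x+T$, and then Lemma 3.2.

The vector $(x^*-w,1)$ is a nonnegative combination of the vectors $(\xi_k,1)$ and $(\zeta_l,0)$, which lie in $M^\perp\times\mathbb R$. Carathéodory's theorem for cones gives the bound. □

## 4 Converse results and sufficient optimality conditions for robust weak sharp efficient solutions

We first ask how much can be deduced from the objects that appear in (3.1).

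**Definition 4.1** The *first-order data* of a problem at $x_0$ consist of $\Omega$, the set $S$ near $x_0$, and, for $x\in S$ near $x_0$, the sets $J(x)$, $D_i(x)$ for $i\in I$, and $E_j(x)$ for $j\in J(x)$.

These data cannot decide weak sharpness, since $|x|$ and $-|x|$ have the same data at $0$. The most they can decide is whether *some* weak sharp problem has them. The next theorem answers this question exactly.

**Theorem 4.2** *Assume (C1) and (C2), let $\eta>0$, and consider the following statements.*

*(a) Some problem satisfying (C1) and (C2) has the same first-order data at $x_0$, and has $x_0$ as a local robust weak sharp efficient solution with constant $\eta$.*

*(b) For every $x\in S$ near $x_0$ and every $\varepsilon>0$, there is $\delta>0$ such that, for all $y\in\Omega\cap\overline B(x,\delta)$ and all $z_i,z_j'\in S\cap\overline B(x,\delta)$,*
$$\Big[\sigma^\varepsilon_{E_j(x)}(y-z_j')\le0\ \ \forall j\in J(x)\Big]\ \Longrightarrow\ \max_{i\in I}\sigma^\varepsilon_{D_i(x)}(y-z_i)\ge\eta\,d(y,S).\tag{4.1}$$

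*(c) The conclusion of Theorem 3.6 holds with $A=S$ and with $D_i,E_j$ in place of $D_i^+,E_j^+$.*

*Then (a) and (b) are equivalent. They imply (c) if*
$$0\notin\operatorname{co}\bigcup_{j\in J(x_0)}\big(E_j(x_0)\cap N(S,x_0)\big)+N(\Omega,x_0).\tag{4.2}$$
*Conversely, (c) implies (b) if $S$ and $\Omega$ are super-regular at every point of $S$ near $x_0$.*

*Proof* Normalize $F_i(x_0)=0$.

**(a) ⇒ (b).** Condition (b) depends only on the first-order data, so we may assume that the given problem is weak sharp. For small $\delta$, the premise of (4.1) and inequality (3.2) give $G_j(y)\le G_j(z_j')\le0$ for $j\in J(x)$. The other constraints are negative near $x$. Thus $y\in K$, and (3.2) gives
$$\eta\,d(y,S)\le\max_iF_i(y)\le\max_i\sigma^\varepsilon_{D_i(x)}(y-z_i).$$

**(b) ⇒ (a).** We add one scenario to each uncertainty set. Let $(H,D)$ stand for any of the pairs $(F_i,D_i)$ or $(G_j,E_j)$, so that $H\le0$ on $S$. Let $S_0=S\cap\overline B(x_0,\rho)$, with $\rho>0$ so small that this ball lies in $O$ and (b) applies at all points of $S_0$.

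*Step 1: construction.* For $l\in\mathbb N$ and $x\in S_0$, choose $\delta=\delta_{l,x}\le1/l$ as in (b) for $\varepsilon=1/l$, with $\overline B(x,\delta)\subset O$. For each $H$ with $H(x)=0$, put
$$\widehat H_{l,x}(y):=\min_{z\in S\cap\overline B(x,\delta)}\sigma^{2/l}_{D(x)}(y-z),\qquad\beta_{l,x}(y):=\frac1l\Big(\frac\delta2-\|y-x\|\Big).$$
Then $\widehat H_{l,x}\le0$ on $S\cap\overline B(x,\delta)$, and subadditivity gives
$$\widehat H_{l,x}(y)-\widehat H_{l,x}(y')\le\sigma^{2/l}_{D(x)}(y-y').\tag{4.3}$$
Since $\beta_{l,x}(x)>0$, there is an open ball $W_{l,x}\subseteq B(x,\delta)$ about $x$ on which $\widehat H_{l,x}\le H+\beta_{l,x}$ for all these $H$.

For each $l$, choose a finite set $X_l\subseteq S_0$ such that the balls $W_{l,x}$, $x\in X_l$, cover $S_0$. Choose $\rho_l>0$, strictly decreasing to $0$, such that these balls also cover $\{y:d(y,S_0)\le\rho_l\}$. For $x\in X_l$ with $H(x)=0$, define on $O$
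$$H_{l,x}:=\max\Big\{H,\ \min\big\{\widehat H_{l,x}-\rho_{l+1}/l,\ H+\beta_{l,x}\big\}\Big\}.\tag{4.4}$$
Then $H\le H_{l,x}\le H+1/l$, and $H_{l,x}=H$ outside $B(x,\delta_{l,x}/2)$.

Let $\widetilde H$ be the supremum of $H$ and all the $H_{l,x}$. It is $(L+2)$-Lipschitz on $O$; extend it arbitrarily outside $O$. Adjoin an isolated point to the uncertainty set of $H$, with scenario function $\widetilde H$. On $O$, the new worst-case function is $\widetilde H$. Condition (C1) persists. So does (C2), because an old scenario that is worst in the new problem was already worst in the old one.

*Step 2: the active sets and hulls on $S$ are unchanged.* Let $a\in S\cap O$. The inner minimum in (4.4) is negative at $a$. Indeed, its first entry is negative if $\|a-x\|\le\delta_{l,x}$, and its second entry is negative otherwise.

Suppose that $H(a)<0$. Then every $H_{l,x}(a)$ is negative, and all but finitely many are at most $H(a)/2$. Hence $\widetilde H(a)<0$.

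Suppose that $H(a)=0$. Then each $H_{l,x}$ equals $H$ near $a$, so $\widetilde H(a)=0$. We claim that $\partial\widetilde H(a)\subseteq D(a)$. Given $\gamma>0$, Lemma 3.2 provides $s\in(0,\gamma)$ such that:

- $B(a,2s)\subseteq O$, and $D(x)\subseteq D(a)+\gamma\mathbf B$ for $x\in B(a,2s)$;
- $H(y)-H(y')\le\sigma^\gamma_{D(a)}(y-y')$ for $y,y'\in B(a,s)$.

Let $1/l\le s$. Either $H_{l,x}=H$ on $B(a,s)$, or $x\in B(a,2s)$. In the second case, by (4.3), each of the three functions $h$ appearing in (4.4) satisfies
$$h(y)-h(y')\le\sigma^{3\gamma}_{D(a)}(y-y')\qquad\text{for }y,y'\in B(a,s).$$
This inequality is preserved under minima and finite-valued suprema. The finitely many $H_{l,x}$ with $1/l>s$ equal $H$ near $a$. So $\widetilde H$ satisfies the inequality near $a$, which gives $\partial\widetilde H(a)\subseteq D(a)+3\gamma\mathbf B$. Letting $\gamma\to0$ proves the claim. The old worst-case scenarios at $a$ remain worst, so the new hull at $a$ is exactly $D(a)$.

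*Step 3: growth.* Let $y\notin S$ be feasible for the new problem and close to $x_0$. Then $d(y,S)=d(y,S_0)\in(\rho_{l+1},\rho_l]$ for some $l$, and $y\in W_{l,x}$ for some $x\in X_l$. For each $H$ with $H(x)=0$, let $z_H$ attain the minimum in $\widehat H_{l,x}(y)$. Since $\|y-z_H\|\ge\rho_{l+1}$,
$$\widetilde H(y)\ge\sigma^{2/l}_{D(x)}(y-z_H)-\rho_{l+1}/l\ge\sigma^{1/l}_{D(x)}(y-z_H).$$
Because $\widetilde G_j(y)\le0$, the premise of (4.1) holds with $\varepsilon=1/l$. Therefore $\max_i\widetilde F_i(y)\ge\eta\,d(y,S)>0$. Together with Step 2, this shows that the new solution set equals $S$ near $x_0$, and (a) follows.

**(a) ⇒ (c) under (4.2).** By Lemma 3.2, the problem in (a) satisfies (NCQ) with $A=S$. Apply Theorem 3.6 to it and use Lemma 3.2 again.

**(c) ⇒ (b) under super-regularity.** Fix $x\in S$ near $x_0$ and $\varepsilon>0$. Let $y,z_i,z_j'$ satisfy the premise of (4.1), with $\delta$ small. Let $a$ be a nearest point of $S$ to $y$. Then $\|a-x\|\le2\delta$ and $J(a)\subseteq J(x)$. Also, for every $z\in S$,
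$$\|y-a\|\le\|y-z\|,\qquad\|z-a\|\le2\|y-z\|.$$
For small $\delta$, the upper semicontinuity of $D_i$ and the super-regularity of $S$ at $x$ give, for all $\xi\in D_i(a)\cap N(S,a)$,
$$\langle\xi,y-a\rangle=\langle\xi,y-z_i\rangle+\langle\xi,z_i-a\rangle\le\sigma^{\varepsilon/2}_{D_i(x)}(y-z_i).$$
In the same way, $\langle\zeta,y-a\rangle\le\sigma^{\varepsilon}_{E_j(x)}(y-z_j')\le0$ for $j\in J(a)$ and $\zeta\in E_j(a)\cap N(S,a)$.

Apply (c) at $a$ to $x^*=\eta(y-a)/\|y-a\|$, or to $x^*=0$ if $y=a$. The component $w\in N(\Omega,a)$ of the representation has norm at most $\eta+L+\kappa L$. For small $\delta$, the super-regularity of $\Omega$ gives $\langle w,y-a\rangle\le\frac\varepsilon2\|y-a\|$. Summing these estimates,
$$\eta\,d(y,S)=\langle x^*,y-a\rangle\le\sum_i\lambda_i\,\sigma^\varepsilon_{D_i(x)}(y-z_i),$$
which proves (4.1). □

**Remark 4.3** (i) Consider any condition on the first-order data that is necessary for weak sharpness with constant $\eta$ under (C1) and (C2). By (b) ⇒ (a), it follows from (b). Under (4.2) and super-regularity, it therefore follows from the multiplier rule (c). Conditions that use other information, such as the Fréchet subdifferential of $\varphi$ as in [10], are outside this comparison.

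(ii) Super-regularity of $S$ cannot be omitted from (c) ⇒ (b). On $\mathbb R^2$, take $x_0=0$, $u\in[-1,1]$ and
$$f_1(x,u)=x_1^2x_2^2-|x_2-u|,\qquad f_2(x,u)=x_1^2x_2^2-|x_1-u|.$$
Near $0$, the set $S$ is the union of the axes. On it, $D_1=\{0\}\times[-1,1]$ and $D_2=[-1,1]\times\{0\}$, so (c) holds with $\eta=1$. But (4.1) fails at $x=0$ for $\varepsilon<\eta$, $y=(t,t)$, $z_1=(0,t)$ and $z_2=(t,0)$.

The choice $A=K$ yields a sufficient condition for the given problem itself. In contrast to [13, Theorem 4.5], the constraint functions need not be convex.

**Theorem 4.4** *Assume (C1). Suppose that $\Omega$, $K$ and all $f_i(\cdot,u)$ are convex, that $\operatorname{int}K\ne\emptyset$, and that $0\notin E_j^+(x_0)$ for each $j\in J(x_0)$. Then $x_0$ is a local robust weak sharp efficient solution with constant $\eta$ if and only if the conclusion of Theorem 3.6 holds with $A=K$.*

*Proof* Take $y_0\in\operatorname{int}K$. Every nonzero $\zeta\in N(K,x_0)$ satisfies $\langle\zeta,y_0-x_0\rangle<0$, and every $w\in N(\Omega,x_0)$ satisfies $\langle w,y_0-x_0\rangle\le0$. So (NCQ) holds with $A=K$, and necessity follows from Theorem 3.6.

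For sufficiency, note that an upper Fréchet subgradient of a convex function is its gradient. For $u\in\mathcal U_i(y)$, such a vector is therefore a subgradient of the convex function $F_i$ at $y$. Taking limits gives $D_i^+(x)\subseteq\partial F_i(x)$.

Let $y\in K\setminus S$ be close to $x_0$, and let $x$ be a nearest point of $S$ to $y$. Apply (3.7) to $x^*=\eta(y-x)/\|y-x\|$ and take the inner product with $y-x$. The terms from $N(K,x)$ and $N(\Omega,x)$ are nonpositive, so
$$\eta\,d(y,S)\le\sum_i\lambda_i\big(F_i(y)-F_i(x)\big)\le\varphi(y).\qquad\square$$

**Example 4.5** Inclusion (3.1) is not sufficient under these hypotheses. Take the constraint of Example 3.9 with $f_1=x_1-x_2$ and $f_2=x_1-2x_2$. Then $S=\{0\}$ and $\operatorname{cone}E(0)=\mathbb R\times\mathbb R_+$, so (3.1) holds with $\eta=1$. Yet the feasible points $(-t,0)$, $t>0$, improve both objectives. With $A=K$, every vector on the right of (3.7) has first coordinate $1$, so (3.7) rejects $x_0=0$.

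## 5 Concluding remarks

For uncertain multiobjective problems satisfying (C1), we have obtained the following.

(1) Under (NCQ) or (EB), the multiplier rule for local robust weak sharp efficient solutions holds with subgradients that are individually normal to the solution set. No regularity of the functions or of that set is needed.

(2) Under (C2), condition (4.1) is the strongest necessary condition expressible through the first-order data of Definition 4.1. Under (4.2) and super-regularity of $S$ and $\Omega$, it is equivalent to a rule with normal subgradients. Without super-regularity it can be strictly stronger.

(3) For convex objectives, convex $\Omega$, and a convex feasible set with interior points, the rule with $A=K$ is necessary and sufficient, provided that $0\notin E_j^+(x_0)$ for each active constraint.
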